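\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{Fiducial Posteriors from Quasi-Invariant Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taraldsen and Lindqvist proved that the fiducial from an equation $t=\tau(u,\theta)$ is a Bayesian posterior if some prior makes the law of $\tau(u,\Theta)$ independent of $u$. We prove that, when the maps $\tau(u,\cdot)$ are isometries, it is enough that the \emph{null sets} of this law are the same for almost all $u$. This condition is also necessary. The result covers every Polish group model, with or without a Haar measure. A necessary and sufficient condition is also given for models that are not isometric. As an application, the fiducial in a Gaussian location model in Hilbert space is a posterior exactly when the square root of the covariance has finite trace.
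\end{abstract}

\tableofcontents

\section{Introduction}

The fiducial argument of \citet{Fisher30} produces a distribution for the parameter without using a prior. If some prior, proper or not, leads to the same distribution, one speaks of a fiducial posterior. The problem treated here is to decide from the model whether this happens. A positive answer makes the fiducial equation an exact posterior sampler. A negative answer shows that Bayes' theorem cannot reproduce the fiducial.

\citet{Lindley58} settled the smooth one-dimensional case for Fisher's definition: the model must be a location model up to a change of variables. \citet{Fraser61} gave a positive answer for locally compact groups, using the right Haar prior. \citet{Dawid20} reviews both results. The most general sufficient condition that we know in the literature is Theorem~1 of \citet{TL15}. It says that a prior gives the fiducial of the model $t=\tau(u,\theta)$ if the law of $\tau(u,\Theta)$ is the same for all $u$. Such an invariant prior has to be supplied, and the authors identify its existence as the hard part. Haar's theorem does not extend further. By the Mackey--Weil theorem, a Polish group is locally compact if it has a nonzero $\sigma$-finite measure that is equivalent to all its right translates \citep[Theorem~B.1]{GTW05}.

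The main result below, Theorem~\ref{TheoIso}, replaces equality of the laws of $\tau(u,\Theta)$ by equality of their null sets, and shows that this is the exact condition. It holds for all isometric models, with no assumption of smoothness, finite dimension, local compactness or amenability. The prior that gives the fiducial is constructed in the proof, and it may have to be singular with respect to the prior one starts from. Theorem~\ref{TheoGen} treats all conventional simple models on standard Borel spaces. It weakens the hypothesis of \citet{TL15} in that generality, and it characterizes the fiducial posteriors in terms of proper priors.

\section{Fiducial posteriors and quasi-invariance}
\label{sMain}

The terminology for fiducial models follows \citet{DS82} and \citet{TL15}. The spaces $\Omega_U$, $\Omega_\Theta$ and $\Omega_T$ are standard Borel, and $\tau:\Omega_U\times\Omega_\Theta\to\Omega_T$ is Borel. The model $(U,\tau)$ is always assumed to be \emph{conventional}, so that $U$ has a probability law $\nu$ not depending on $\theta$, and \emph{simple}, so that each $\tau_u=\tau(u,\cdot)$ is a bijection. The map $(u,t)\mapsto\tau_u^{-1}t$ is then Borel, because a Borel bijection of standard Borel spaces has a Borel inverse \citep[Section~15]{Kechris95}.

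The sampling distribution $P^\theta$ is the law of $\tau_U\theta$. The fiducial distribution $F^t$ is the law of $\tau_U^{-1}t$. A \emph{prior} is a nonzero $\sigma$-finite measure on $\Omega_\Theta$, and it is \emph{proper} if it is a probability measure. The image of $\pi$ under $\tau_u$ is written $\tau_u\pi$. Two measures are \emph{equivalent} if they have the same null sets.

\begin{Def}[Fiducial posterior]
\label{defPost}
A prior $\pi$ gives the fiducial if the marginal $m=\int P^\theta\,\pi(d\theta)$ is $\sigma$-finite and
\begin{equation}
\label{eqBayes}
\pi(d\theta)\,P^\theta(dt)=m(dt)\,F^t(d\theta).
\end{equation}
The fiducial is a posterior if such a prior exists.
\end{Def}

This is the notion of posterior used by \citet{TL15}, with $(\Omega_U\times\Omega_\Theta,\nu\otimes\pi)$ as the basic space.

\begin{Def}[Invariant and quasi-invariant priors]
A prior $\pi$ is invariant if there is a measure $m$ with $\tau_u\pi=m$ for $\nu$-almost all $u$. A prior $\rho$ is quasi-invariant if there is a $\sigma$-finite measure $\mu$ such that $\tau_u\rho$ is equivalent to $\mu$ for $\nu$-almost all $u$.
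\end{Def}

Both properties can be expressed on the graph $E=\{(u,\theta,t): t=\tau_u\theta\}$, where either $(u,\theta)$ or $(u,t)$ serves as coordinates. For $\sigma$-finite $\rho$ and $\mu$, define $\sigma$-finite measures on $E$ by
\[
Q_\rho=\nu(du)\,\rho(d\theta)=\nu(du)\,(\tau_u\rho)(dt),
\qquad
R_\mu=\nu(du)\,\mu(dt).
\]
All kernels in this paper are countable sums of finite kernels, and the following standard fact is used repeatedly.
\begin{quote}
(K) If $\kappa(dz)\alpha_z(de)=\kappa(dz)\beta_z(de)$ is a $\sigma$-finite measure on a product of standard Borel spaces, with $\kappa$ a probability, then $\alpha_z=\beta_z$ for $\kappa$-almost all $z$.
\end{quote}
To see this, multiply by a strictly positive integrable function and compare the two kernels on a countable generating algebra.

By (K), a prior $\pi$ is invariant if and only if $Q_\pi=R_m$ for a $\sigma$-finite $m$. Projecting this identity onto $(\theta,t)$ yields \eqref{eqBayes}, so \emph{an invariant prior gives the fiducial}. This is Theorem~1 of \citet{TL15}, with a null set of exceptional $u$ allowed. Likewise, $\rho$ is quasi-invariant if and only if
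\begin{equation}
\label{eqW}
Q_\rho=w(t,u)\,R_\mu
\end{equation}
for a $\sigma$-finite $\mu$ and a Borel function $0<w<\infty$. The function $w(\cdot,u)$ is then the density of $\tau_u\rho$ for almost all $u$.

A proper prior $\rho$ is called a \emph{mixture of truncated invariant priors} if
\begin{equation}
\label{eqMix}
\rho(B)=\int\pi_z(B\cap A_z)\,\kappa(dz)\quad\text{for all Borel }B,
\end{equation}
where $\kappa$ is a probability, $z\mapsto\pi_z$ is a kernel, almost every $\pi_z$ is an invariant prior, and the $A_z$ are the sections of a Borel set.

\begin{Def}[Isometric model]
The model is isometric if the $\sigma$-fields of $\Omega_\Theta$ and $\Omega_T$ are the Borel $\sigma$-fields of separable metrics for which every $\tau_u$ is an isometry.
\end{Def}

The metrics need not be complete. Every Polish group has a compatible right invariant metric \citep[Theorem~9.1]{Kechris95}, so every group model $t=\theta u$ on a Polish group is isometric. The main result can now be stated.

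\begin{theo}
\label{TheoIso}
Let $(U,\tau)$ be a conventional simple model that is isometric.
\begin{enumerate}
\item[(i)] The fiducial is a posterior if and only if a quasi-invariant prior exists.
\item[(ii)] A prior gives the fiducial if and only if it is invariant.
\item[(iii)] Every proper quasi-invariant prior is a mixture of truncated invariant priors.
\end{enumerate}
\end{theo}

Quasi-invariance depends only on null sets. The condition in (i) can therefore be tested with proper priors, for instance Gaussian ones. Part (ii) is elementary in a pivotal model, where $u$ is a function of $(\theta,t)$, but no pivot is assumed here.

The second result needs no metric.

\begin{theo}
\label{TheoGen}
Let $(U,\tau)$ be any conventional simple model.
\begin{enumerate}
\item[(i)] Let $\rho$ be quasi-invariant, with $w$ as in \eqref{eqW}. Suppose that there are real Borel functions $a_n$ and $b_n$ with
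\begin{equation}
\label{eqApprox}
\log w(t,u)=\lim_{n\to\infty}\,[a_n(\theta)-b_n(t)]\qquad Q_\rho\text{-almost everywhere}.
\end{equation}
Then an invariant prior exists, and the fiducial is a posterior. If $\rho$ is proper, it is a mixture of truncated invariant priors.
\item[(ii)] The fiducial is a posterior if and only if there are mutually equivalent proper priors $\rho_1,\rho_2,\ldots$ whose posteriors $\rho_n^t$ are equivalent to $F^t$ and converge to $F^t$ in total variation, for almost all $t$ under the marginal of $\rho_1$.
\end{enumerate}
\end{theo}

The hypothesis of \citet{TL15} is the case $w=1$ of part (i). If \eqref{eqApprox} holds with a single pair $a,b$, then $e^{-a}\rho$ is invariant. That case corresponds to the factorization criterion of \citet{AP89} for compatible conditional densities. The content of (i) is that a limit suffices, although $a_n$ and $b_n$ need not converge separately.

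Approximation of a given improper prior by proper ones has a long history \citep{Stone70,BD16,DSB26}, and it is the easy direction of (ii). In the other direction no limiting prior is given, and the $\rho_n$ are not assumed to converge in any sense.

Both theorems are proved in Section~\ref{sLemmas}. Their consequences come first.

\section{The location problem in Hilbert space}
\label{sLocation}

Let $V$ be a real separable Hilbert space, and consider
\begin{equation}
\label{eqLoc}
t=\theta+u,\qquad t,\theta,u\in V.
\end{equation}
The fiducial is the law of $t-U$. \citet{TL13,TL15} use this model in infinite dimensions as an example where the fiducial argument works but no Haar prior is available. The next theorem determines when some other prior gives the fiducial.

\begin{theo}
\label{TheoHilbert}
For the model \eqref{eqLoc} with an arbitrary law $\nu$, the following are equivalent.
\begin{enumerate}
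\item[(a)] The fiducial is a posterior.
\item[(b)] There are a prior $\rho$ and a $\sigma$-finite $\mu$ with $\tau_u\rho\ll\mu$ for $\nu$-almost all $u$.
\item[(c)] There is a Hilbert--Schmidt operator $A$ on $V$ with $\nu(AV)=1$.
\end{enumerate}
\end{theo}

\begin{proof}
Theorem~\ref{TheoIso}(i) shows that (a) implies (b).

The step from (b) to (c) is the classical argument for admissible shifts \citep[see][]{Skorohod74}. Replace $\rho$ and $\mu$ by equivalent probabilities with finite second moments. Define a positive operator $A$ by
\[
\|Av\|^2=\int\langle v,x\rangle^2\,(\rho+\mu)(dx).
\]
Summation over an orthonormal basis shows that $A$ is Hilbert--Schmidt. Fix $u$ with $\tau_u\rho\ll\mu$, and suppose that $Av_n\to0$. Then $\langle v_n,\cdot\rangle\to0$ in probability under $\rho$ and $\mu$, and hence under $\tau_u\rho$. Thus both $\langle v_n,\theta\rangle$ and $\langle v_n,\theta+u\rangle$ tend to zero in $\rho$-probability, so $\langle v_n,u\rangle\to0$. It follows that $Av\mapsto\langle v,u\rangle$ is a well-defined bounded linear functional on $AV$. The Riesz theorem gives $y$ with $\langle v,u\rangle=\langle Av,y\rangle$ for all $v$, so $u=Ay$.

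Assume (c), and let $\rho$ be the centered Gaussian law with covariance $AA^*$. By the Cameron--Martin theorem \citep[Section~2.4]{Bog98}, $\tau_u\rho$ is equivalent to $\rho$ for all $u\in(AA^*)^{1/2}V=AV$. Hence $\rho$ is quasi-invariant, and Theorem~\ref{TheoIso}(i) gives (a).
\end{proof}

Explicit $\sigma$-finite measures that are invariant under dense subspaces of sequence spaces were constructed by \citet{Yamasaki80} and \citet{Kh84}. They give instances of (a) for noise concentrated on those subspaces.

\section{Location examples}

\subsection{Gaussian noise}

Let $U$ in \eqref{eqLoc} be centered Gaussian, with covariance $C$ having eigenvalues $\sigma_k^2$, $\sigma_k\ge0$. Then
\begin{equation}
\label{eqGauss}
\text{the fiducial is a posterior}\iff\sum_k\sigma_k<\infty.
\end{equation}

To prove this, write $U=\sum\sigma_k\xi_ke_k$, with orthonormal eigenvectors $e_k$ and independent standard normal $\xi_k$. If $\sum\sigma_k<\infty$, then $C^{1/4}$ is Hilbert--Schmidt and $U=C^{1/4}\sum\sigma_k^{1/2}\xi_ke_k$. The last series converges almost surely, so Theorem~\ref{TheoHilbert}(c) holds.

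Conversely, assume (c). Replace $A$ by $(AA^*+B)^{1/2}$, with $B$ positive, injective and of trace class. This can only enlarge the range, so $A$ may be taken positive and injective. The random element $A^{-1}U$ of $V$ has jointly Gaussian coordinates in an eigenbasis of $A$. It is therefore Gaussian, and its covariance $\Sigma$ is of trace class. Since $C=A\Sigma A$, the $\sigma_k$ are the singular values of $\Sigma^{1/2}A$. This is a product of two Hilbert--Schmidt operators, so $\sum\sigma_k<\infty$.

For fractional Brownian motion with Hurst index $H$ in $L^2[0,1]$, the $\sigma_k$ are of exact order $k^{-H-1/2}$ \citep{Bronski03}. The fiducial is thus a posterior exactly when $H>1/2$. For a signal observed in ordinary Brownian noise, no prior gives the fiducial.

\subsection{An example where the prior must be singular}
\label{ssSingular}

This example shows that Theorem~\ref{TheoIso} cannot be proved by reweighting the quasi-invariant prior. Take $V=\ell^2$ and $U_k=k^{-2}\xi_k$. Let $\rho$ be the law under which the $x_k=k\theta_k$ are independent and standard normal. It is quasi-invariant, since $\sum(kU_k)^2<\infty$ almost surely. We claim that every prior $\pi$ that gives the fiducial is singular with respect to $\rho$.

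By Theorem~\ref{TheoIso}(ii), $\tau_u\pi=m$ for almost all $u$. Let $v$ have finitely many nonzero coordinates. Translation by $v$ preserves the null sets of $\nu$, so $\tau_{u+v}\pi=\tau_u\pi$ for some $u$, and hence $\tau_v\pi=\pi$. Translation by $v$ also preserves the null sets of $\rho$. The absolutely continuous part $h\rho$ of $\pi$, where $0\le h<\infty$, is therefore invariant under all such $v$. Fubini's theorem gives, for every $n$,
\[
h=\exp\Big(\tfrac12\sum_{k\le n}x_k^2\Big)\,h_n(x_{n+1},x_{n+2},\ldots)\qquad\rho\text{-almost everywhere},
\]
with some Borel $h_n\ge0$. Conditioning on $x_{n+1},x_{n+2},\ldots$ shows that, for every finite $c$,
\[
\rho(e^{-c}\le h\le e^{c})\le\sup_{y}\Pr\big(|\tfrac12\chi^2_n-y|\le c\big)\longrightarrow0 .
\]
Thus $h=0$ almost everywhere, as claimed.

\section{Group and product models}

\subsection{General Polish groups}

Let $t=\theta u$ in a Polish group $G$. Theorem~\ref{TheoIso} gives the following extension of Fraser's theorem: \emph{the law of $tU^{-1}$ is a posterior if and only if there is a probability on $G$ whose right translates by the elements of some set of $\nu$-measure one are mutually equivalent.} If $G$ is locally compact, any probability equivalent to Haar measure will do. There is no conflict with the Mackey--Weil theorem, since only almost all translations are involved. The same statement holds for $t=u\theta$, with left translates.

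\subsection{Random time warping}

Let $G$ be the Polish group of increasing $C^1$ diffeomorphisms of $[0,1]$. Consider $t=u\circ\theta$, where an unknown time scale $\theta$ is distorted by a random diffeomorphism $u$. The fiducial is the law of $U^{-1}\circ t$.

Let $W$ be Brownian motion, and let $\rho$ be the law of
\[
s\longmapsto\int_0^se^{W(r)}\,dr\Big/\int_0^1e^{W(r)}\,dr .
\]
Shavgulidze proved that the image of $\rho$ under $\theta\mapsto u\circ\theta$ is equivalent to $\rho$ for every $u\in G$ of class $C^3$ (\citealp{Shav00}; \citealp[Chapter~11]{Bog10}). By Theorem~\ref{TheoIso}, the fiducial is a posterior for \emph{every} law $\nu$ concentrated on $C^3$ diffeomorphisms.

\subsection{Infinitely many experiments}

Consider a sequence of conventional simple models $t_k=\tau_k(u_k,\theta_k)$, with independent $U_k$ and separate parameters. Suppose that model $k$ has an invariant prior $\pi_k$ with marginal $m_k$. An infinite product of improper priors does not define a prior, so it is not clear whether the joint fiducial is a posterior. Let $r_k$ be the norm of the operator
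\[
S_k:L^2(m_k)\to L^2(\pi_k),\qquad(S_k\psi)(\theta)=\int\psi\,dP_k^\theta .
\]
Since $\langle\phi,S_k\psi\rangle=\int\phi(\theta)\psi(t)\,dQ_{\pi_k}$, we have $0<r_k\le1$.

\begin{theo}
\label{TheoProd}
If $\prod_kr_k>0$, the fiducial of the product model is a posterior. The converse holds if every factor is a group model on a locally compact Polish group $G_k$ and $\pi_k$ is right Haar measure.
\end{theo}

\begin{proof}
Write $\mathcal H(\alpha,\beta)=\int\sqrt{d\alpha\,d\beta}$ for the Hellinger affinity. For nonnegative unit vectors $\phi$ and $\psi$, the identity $Q_{\pi_k}=R_{m_k}$ gives
\begin{equation}
\label{eqAff}
\mathcal H(Q_{\phi^2\pi_k},R_{\psi^2m_k})=\langle\phi,S_k\psi\rangle .
\end{equation}
As $S_k$ preserves positivity, there are strictly positive unit vectors with $\langle\phi_k,S_k\psi_k\rangle\ge(1-2^{-k})r_k$. Put $\rho=\bigotimes\phi_k^2\pi_k$ and $\mu=\bigotimes\psi_k^2m_k$. If $\prod r_k>0$, then $Q_\rho$ and $R_\mu$ are product probabilities with equivalent factors and a positive product of affinities. By the theorem of \citet{Kakutani48} they are equivalent, and the density is the almost everywhere convergent product
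\[
w=\prod_k\phi_k^2(\theta_k)/\psi_k^2(t_k).
\]
The partial products verify \eqref{eqApprox}, so Theorem~\ref{TheoGen}(i) applies.

For the converse, note that $\prod G_k$ is a Polish group. Theorem~\ref{TheoIso}(i) provides probabilities $\rho$ and $\mu$ with $c=\mathcal H(Q_\rho,R_\mu)>0$. Fix $n$, and let $\xi$ be a random element of $G_1\times\cdots\times G_n$ with a Haar density. Apply the Markov kernel
\[
(u,\theta,t)\longmapsto(u_{\le n},\ \xi\theta_{\le n},\ \xi t_{\le n}).
\]
It sends $Q_\rho$ and $R_\mu$ to measures $Q_{\rho'}$ and $R_{\mu'}$ for the first $n$ factors, where $\rho'$ and $\mu'$ have Haar densities. A Markov kernel cannot decrease the affinity. Formula \eqref{eqAff} for the finite product therefore gives
\[
c\le\|S_1\otimes\cdots\otimes S_n\|=r_1\cdots r_n
\]
for every $n$.
\end{proof}

For identical group factors the condition is $r_1=1$. This holds for every noise law if the group is amenable. It fails if the group is not amenable and the noise has a strictly positive density \citep{BC74}. The triangular location-scale group used for the multivariate normal by \citet{TL15} is solvable, hence amenable, so infinitely many such experiments have a joint fiducial posterior. In contrast, let $t_k=\theta_ku_k$ in $GL_p(\R)$, $p\ge2$, where the $U_k$ have independent standard normal entries. Every finite set of these experiments has a fiducial posterior, but the whole sequence has none.

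\section{Models that are not isometric}

Neither (i) nor (ii) of Theorem~\ref{TheoIso} holds for all conventional simple models.

\subsection{A quasi-invariant prior but no fiducial posterior}

Let $t=u_1+u_2\theta$ on $\R$. Here $U_1$ has the standard normal density $\varphi$, and $U_2$ is independent of $U_1$ and uniform on $\{1,c\}$, with $c>1$. Lebesgue measure is quasi-invariant. The ratio of the fiducial density to the sampling density is
\[
r(\theta,t)=\frac{\varphi(t-\theta)+c\,\varphi(t-c\theta)}{\varphi(t-\theta)+\varphi(t-c\theta)} .
\]
Suppose that \eqref{eqBayes} holds. Taking marginals shows that $\pi$ and $m$ have positive finite Lebesgue densities, and $r$ is then their ratio almost everywhere. By continuity, $r(0,t)\,r(1,t')=r(0,t')\,r(1,t)$ for all $t,t'$. This is impossible, because $r(0,\cdot)$ is constant and $r(1,\cdot)$ is not. Since $c$ can be arbitrarily close to $1$, isometries cannot be replaced by maps of small distortion.

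\subsection{A fiducial posterior from a prior that is not invariant}

On the circle $\R/\mathbb Z$ let $t=u_1+g(\theta+u_2)$. Here $U_1$ and $U_2$ are independent and uniform, and $g$ is a diffeomorphism that does not preserve the uniform law. All $P^\theta$ and $F^t$ are uniform, so the uniform prior $\pi$ gives the fiducial and has a uniform marginal. It is not invariant, since $\tau_u\pi$ is a rotation of $g\pi$ and is never uniform.

\section{Two fundamental lemmas}
\label{sLemmas}

The first lemma turns an approximate factorization into an exact identity between new measures, and it implies Theorem~\ref{TheoGen}. The second supplies such a factorization in every isometric model.

\subsection{From approximate to exact factorization}

Let $D$ be a standard Borel space with Borel maps $e\mapsto\theta(e)\in\Omega_\Theta$ and $e\mapsto t(e)\in\Omega_T$. Let $K^\theta$ and $L^t$ be probability kernels into $D$, concentrated on $\{e:\theta(e)=\theta\}$ and $\{e:t(e)=t\}$ respectively. Write $\rho K=\int K^\theta\rho(d\theta)$ and $\mu L=\int L^t\mu(dt)$.

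\begin{lemma}
\label{LemSlice}
Let $\rho$ be a probability and let $\mu$ be $\sigma$-finite. Assume that $\rho K=e^{\Delta}\,\mu L$, where $\Delta$ is a real Borel function and $a_n(\theta(e))-b_n(t(e))\to\Delta(e)$ almost everywhere, for some real Borel $a_n$ and $b_n$. Then there are a probability $\kappa$ on $Z=\R^{\N}$ and kernels $\pi_z$, $m_z$ of nonzero $\sigma$-finite measures such that
\[
\pi_zK=m_zL\qquad\text{for $\kappa$-almost all }z.
\]
Moreover, \eqref{eqMix} holds for the sections $A_z$ of a Borel set $A\subset\Omega_\Theta\times Z$.
\end{lemma}

Absorbing a density into an added real coordinate is the idea of \citet{Maharam64}. Here infinitely many coordinates are added, and they are common to the two sides, so one can condition on them. The passage to level sets is related to the argument of \citet{Namioka64}. The measure $\Lambda$ below is a logarithmic version of the infinite-dimensional Lebesgue measure of \citet{Yamasaki80} and \citet{Kh84}.

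\begin{proof}
\emph{Step 1: an auxiliary measure.} For $c\in Z$ let $C_c=\{z:z_k\le c_k\text{ for all }k\}$. For a measure $\Lambda$ on $Z$ and $h\in Z$, let $\Lambda_h$ be its image under $z\mapsto z+h$. We construct a $\sigma$-finite $\Lambda$ with
\begin{equation}
\label{eqLambda}
\Lambda(C_0)=1,\qquad\Lambda_h=e^{-\sum_kh_k}\,\Lambda\quad\text{for all }h\in\ell^1 .
\end{equation}

Let $\eta=(\eta_k)$ have independent standard exponential coordinates. For $c\in\ell^1$, let $\Gamma_c$ be $e^{\sum c_k}$ times the law of $c-\eta$. Suppose that $c\le c'$ coordinatewise, both in $\ell^1$. The event $\eta\ge c'-c$ has probability $e^{-\sum(c'_k-c_k)}$, and given this event $\eta-(c'-c)$ has the law of $\eta$. Hence the restriction of $\Gamma_{c'}$ to $C_c$ is $\Gamma_c$.

Let $c^n$ have its first $n$ coordinates equal to $n$ and the others equal to zero. Define $\Lambda$ as the increasing limit of the $\Gamma_{c^n}$. It is $\sigma$-finite, it satisfies $\Lambda(C_0)=1$, and it is concentrated on
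\[
C=\bigcup_nC_{c^n}=\{z:z_k\le0\text{ for all large }k\}.
\]
Let $c\in\ell^1$. Since $\Pr(\eta_k<c_k)\le|c_k|$, the Borel--Cantelli lemma shows that $\Gamma_c$ is also concentrated on $C$. On $C_c\cap C_{c^n}=C_{c\wedge c^n}$, both $\Lambda$ and $\Gamma_c$ equal $\Gamma_{c\wedge c^n}$. Thus $\Gamma_c$ is the restriction of $\Lambda$ to $C_c$, and in particular $\Gamma_c\le\Lambda$.

For $h\in\ell^1$, the translate of $\Gamma_{c^n}$ by $h$ is $e^{-\sum h_k}\Gamma_{c^n+h}$. Letting $n\to\infty$ gives $\Lambda_h\le e^{-\sum h_k}\Lambda$. The same inequality for $-h$, translated by $h$, is the reverse inequality. This proves \eqref{eqLambda}.

\emph{Step 2: absorbing the density.} Convergence almost everywhere implies convergence in $\rho K$-probability. After passing to a subsequence, we may therefore assume that
\[
\rho K\big(|a_n-b_n-\Delta|>2^{-n}\big)\le2^{-n}.
\]
Put $a_0=b_0=0$, and define Borel maps into $Z$ by
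\[
\alpha(\theta)=\big(a_k(\theta)-a_{k-1}(\theta)\big)_{k\ge1},\qquad
\beta(t)=\big(b_k(t)-b_{k-1}(t)\big)_{k\ge1}.
\]
By the Borel--Cantelli lemma, for almost all $e$ the sequence $\alpha(\theta(e))-\beta(t(e))$ lies in $\ell^1$ and has sum $\Delta(e)$. Apply \eqref{eqLambda} to this sequence and translate by $\beta(t(e))$. The result is
\begin{equation}
\label{eqAbsorb}
\Lambda_{\alpha(\theta(e))}=e^{-\Delta(e)}\,\Lambda_{\beta(t(e))}.
\end{equation}
Define
\[
\Pi(d\theta,dz)=\rho(d\theta)\,\Lambda_{\alpha(\theta)}(dz),\qquad
M(dt,dz)=\mu(dt)\,\Lambda_{\beta(t)}(dz).
\]
These are images of $\rho\otimes\Lambda$ and $\mu\otimes\Lambda$ under Borel automorphisms, so they are nonzero and $\sigma$-finite. For Borel $\phi\ge0$ on $D\times Z$, Tonelli's theorem and \eqref{eqAbsorb} give
\begin{equation}
\label{eqLift}
\begin{split}
\iint\phi(e,z)\,K^\theta(de)\,\Pi(d\theta,dz)
&=\iint\phi(e,z)\,\Lambda_{\alpha(\theta(e))}(dz)\,\rho K(de)\\
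&=\iint\phi(e,z)\,\Lambda_{\beta(t(e))}(dz)\,\mu L(de)\\
&=\iint\phi(e,z)\,L^t(de)\,M(dt,dz).
\end{split}
\end{equation}

\emph{Step 3: conditioning on $z$.} Choose Borel functions $f$ and $g$ with values in $(0,\infty)$ such that $f\Pi$ and $gM$ are probabilities. Let $\kappa$ be the $Z$-marginal of $f\Pi$. Equation \eqref{eqLift}, with $\phi$ depending only on $z$, shows that the $Z$-marginal of $gM$ is equivalent to $\kappa$. After multiplying $g$ by a positive function of $z$, we may assume that it equals $\kappa$.

Let $\pi_z^0$ and $m_z^0$ be regular conditional distributions of $f\Pi$ and $gM$ given $z$. Set
\[
\pi_z=\pi_z^0/f(\cdot,z),\qquad m_z=m_z^0/g(\cdot,z).
\]
These measures are nonzero and $\sigma$-finite, and $\Pi=\kappa(dz)\pi_z(d\theta)$ and $M=\kappa(dz)m_z(dt)$. Equation \eqref{eqLift} now reads
\[
\kappa(dz)\,(\pi_zK)(de)=\kappa(dz)\,(m_zL)(de).
\]
This measure is $\sigma$-finite, since the positive function $f(\theta(e),z)$ has integral one. By (K), $\pi_zK=m_zL$ for almost all $z$.

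Finally, let $A=\{(\theta,z):z\in C_{\alpha(\theta)}\}$. Then
\[
\int\pi_z(B\cap A_z)\,\kappa(dz)=\int_B\Lambda_{\alpha(\theta)}(C_{\alpha(\theta)})\,\rho(d\theta)=\Lambda(C_0)\,\rho(B)=\rho(B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TheoGen}]
(i) Replacing $\rho$ and $\mu$ by equivalent measures $h\rho$ and $k\mu$ adds $\log h(\theta)-\log k(t)$ to $\log w$. Condition \eqref{eqApprox} is therefore unaffected by such replacements, and $\rho$ may be assumed proper. Take $D=E$. Let $K^\theta$ be the law of $(U,\theta,\tau_U\theta)$, and let $L^t$ be the law of $(U,\tau_U^{-1}t,t)$. Then $\rho K=Q_\rho$ and $\mu L=R_\mu$. Lemma~\ref{LemSlice} with $\Delta=\log w$ gives \eqref{eqMix}, with $Q_{\pi_z}=R_{m_z}$ for almost all $z$. These $\pi_z$ are invariant priors, and so they give the fiducial.

(ii) Suppose that $\pi$ gives the fiducial. Choose a strictly positive $h\in L^1(\pi)$, put $h_n=\min(1,nh)$, and let $\rho_n$ be the normalization of $h_n\pi$. By \eqref{eqBayes} its posterior is $h_nF^t/\int h_n\,dF^t$. This is equivalent to $F^t$, and it converges to $F^t$ in total variation because $h_n\uparrow1$.

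Conversely, let $\rho_n$ be as in the statement. Put $\rho=\rho_1$, let $\mu$ be its marginal, and let $J=\rho(d\theta)P^\theta(dt)$. Write $\rho_n=e^{-a_n}\rho$. The joint law for $\rho_n$ is $e^{-a_n}J$, so its marginal is equivalent to $\mu$ and can be written $e^{-b_n}\mu$. Hence
\[
\mu(dt)\,\rho_n^t(d\theta)=e^{b_n(t)-a_n(\theta)}\,J .
\]
Since $F^t$ and $\rho_1^t$ are equivalent for almost all $t$, we also have $\mu(dt)F^t(d\theta)=e^{-\Delta}J$ for a real Borel $\Delta$. By bounded convergence,
\[
\int\big|e^{b_n-a_n}-e^{-\Delta}\big|\,dJ\le\int\|\rho_n^t-F^t\|\,\mu(dt)\longrightarrow0,
\]
where $\|\cdot\|$ is the total variation norm. Along a subsequence, $a_n-b_n\to\Delta$ almost everywhere. Apply Lemma~\ref{LemSlice} with $D=\Omega_\Theta\times\Omega_T$, $K^\theta=\delta_\theta\otimes P^\theta$ and $L^t=F^t\otimes\delta_t$. The identity $\pi_zK=m_zL$ is \eqref{eqBayes}, and it identifies the $\sigma$-finite measure $m_z$ as the marginal of $\pi_z$.
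\end{proof}

\subsection{Densities without a reference measure}

If a Haar measure exists and $\rho$ and $\mu$ have positive densities $f$ and $g$, then $w=f(\theta)/g(t)$. We need a substitute for these densities that uses only the metric.

Let $X$ be a separable metric space. For $g:X\to[0,\infty)$ define
\[
N_n(g)=\inf\Big\{\sum_jc_j:\ g\le\sum_jc_j1_{B_j}\Big\},
\]
where the infimum is over countable families of numbers $c_j\ge0$ and nonempty sets $B_j$ of diameter at most $1/n$. The functional $N_n$ is positively homogeneous and subadditive, and $\sup g\le N_n(g)$. If $\psi:X\to[0,1]$ has Lipschitz constant $l$, then
\begin{equation}
\label{eqWeil}
N_n(\psi g)+N_n((1-\psi)g)\le(1+l/n)\,N_n(g),
\end{equation}
because $\sup_B\psi+\sup_B(1-\psi)\le1+l/n$ for every $B$ of diameter at most $1/n$.

A sequence of Borel functions $f_n:X\to(0,1]$ will be called a \emph{covering density} of a probability $\rho$ if $N_n(f_n)\le1$, $\log f_n\in L^1(\rho)$, and
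\begin{equation}
\label{eqOpt}
\int\log\frac{g}{f_n}\,d\rho\le\log N_n(g)+\frac1n
\end{equation}
for every Borel $g>0$ with $N_n(g)<\infty$. Such a $g$ is bounded, so the integral exists in $[-\infty,\infty)$.

The functional $N_n$ and inequality \eqref{eqWeil} are adapted from the construction of Haar measure by \citet{Weil40}. Maximizing $\int\log f\,d\rho$ over fractional covers is the variational problem that defines K\"orner's graph entropy \citep[see][]{CKLMS90}.

\begin{lemma}
\label{LemDens}
Let $X$ be a separable metric space.
\begin{enumerate}
\item[(a)] Every nonzero $\sigma$-finite Borel measure on $X$ is equivalent to a probability that has a covering density.
\item[(b)] If $(f_n)$ and $(f'_n)$ are covering densities of $\rho$ and $\rho'$, then
\[
\frac{f_n}{f_n+f'_n}\longrightarrow\frac{d\rho}{d(\rho+\rho')}\qquad\text{in }L^2(\rho+\rho').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
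(a) Start with any equivalent probability $\rho_0$. For each $n$ take a countable Borel partition $(B_{nj})_{j\ge1}$ into sets of diameter at most $1/n$, and put $g_n=\sum_j2^{-j}1_{B_{nj}}$. Then $g_n>0$ and $N_n(g_n)\le1$. Choose $\epsilon_n>0$ with $\rho_0(\epsilon_n|\log g_n|>2^{-n})\le2^{-n}$. The sum $s=\sum\epsilon_n|\log g_n|$ is finite almost everywhere. Let $\rho$ be the normalization of $\rho_0/(1+s)$. It is equivalent to $\rho_0$, and every $\log g_n$ is $\rho$-integrable. Therefore
\[
\sup\Big\{\int\log f\,d\rho:\ f>0\text{ Borel},\ N_n(f)\le1\Big\}
\]
lies in $(-\infty,0]$. Choose $f_n$ within $1/n$ of this supremum. Comparison with $f=g/N_n(g)$ gives \eqref{eqOpt}.

(b) Put $\lambda=\rho+\rho'$, $p=d\rho/d\lambda$, $h_n=f_n+f'_n$ and $p_n=f_n/h_n$. Note that $N_n(h_n)\le2$. Let $0<\delta<1/2$, and let $\psi:X\to[\delta,1-\delta]$ have Lipschitz constant $l$. Use \eqref{eqOpt} for $\rho$ with $g=\psi h_n$, and for $\rho'$ with $g=(1-\psi)h_n$. Together with $\log x\le x-1$ and \eqref{eqWeil}, this gives
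\[
\begin{split}
\int\log\frac{\psi}{p_n}\,d\rho+\int\log\frac{1-\psi}{1-p_n}\,d\rho'
&\le N_n(\psi h_n)+N_n((1-\psi)h_n)-2+\frac2n\\
&\le\frac{2(l+1)}{n}.
\end{split}
\]
Both integrands are at least $\log\delta$, so both integrals are finite. Let
\[
I(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}
\]
be the binary relative entropy. The left side above equals $\int[I(p,p_n)-I(p,\psi)]\,d\lambda$. Pinsker's inequality $I(p,q)\ge2(p-q)^2$ now yields
\begin{equation}
\label{eqPinsker}
\limsup_n\ 2\int(p-p_n)^2\,d\lambda\le\int I(p,\psi)\,d\lambda .
\end{equation}

Bounded Lipschitz functions are dense in $L^1(\lambda)$. By truncation, the functions $\psi$ allowed above approximate $p^\delta=\delta+(1-2\delta)p$ in $L^1(\lambda)$. The function $I(p,\cdot)$ is Lipschitz on $[\delta,1-\delta]$, uniformly in $p$, so \eqref{eqPinsker} also holds with $p^\delta$ in place of $\psi$. Since $p^\delta\ge(1-2\delta)p$ and $1-p^\delta\ge(1-2\delta)(1-p)$, we have $I(p,p^\delta)\le-\log(1-2\delta)$. Let $\delta\downarrow0$.
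\end{proof}

\begin{proof}[Proof of Theorem~\ref{TheoIso}]
Let $\rho$ and $\mu$ be any probabilities on $\Omega_\Theta$ and $\Omega_T$ with covering densities $(f_n)$ and $(g_n)$. We first show that
\begin{equation}
\label{eqKey}
q_n=\frac{f_n(\theta)}{f_n(\theta)+g_n(t)}\ \longrightarrow\ q=\frac{dQ_\rho}{d(Q_\rho+R_\mu)}\qquad\text{in }L^2(Q_\rho+R_\mu).
\end{equation}
Use the coordinates $(u,t)$, and take $0\le q\le1$. By (K), $q(u,\cdot)$ is a version of $d(\tau_u\rho)/d(\tau_u\rho+\mu)$ for almost all $u$. A surjective isometry preserves the functionals $N_n$, so $(f_n\circ\tau_u^{-1})$ is a covering density of $\tau_u\rho$. Lemma~\ref{LemDens}(b) gives
\[
\int\big(q_n(u,t)-q(u,t)\big)^2\,(\tau_u\rho+\mu)(dt)\longrightarrow0
\]
for almost all $u$. These integrals are bounded by $2$, and integration over $\nu$ proves \eqref{eqKey}. Along a subsequence, $q_n\to q$ almost everywhere.

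\emph{Sufficiency in (i), and (iii).} Let a quasi-invariant prior be given, together with a measure as in \eqref{eqW}. By Lemma~\ref{LemDens}(a), replace them by equivalent probabilities $\rho$ and $\mu$ with covering densities. For this pair $q=w/(1+w)\in(0,1)$. Along the subsequence,
\[
\log f_n(\theta)-\log g_n(t)=\log\frac{q_n}{1-q_n}\longrightarrow\log w
\]
almost everywhere. This is \eqref{eqApprox}. As noted in the proof of Theorem~\ref{TheoGen}, the condition then holds for the original prior as well. Theorem~\ref{TheoGen}(i) gives both claims.

\emph{Part (ii).} An invariant prior gives the fiducial, as recalled in Section~\ref{sMain}. Conversely, let $\pi$ give the fiducial, with marginal $m$. By Lemma~\ref{LemDens}(a), choose $h$ and $k$ with values in $(0,\infty)$ such that $\rho=h\pi$ and $\mu=km$ are probabilities with covering densities. The upper limit of $q_n$ along the subsequence is a version of $q$ that depends only on $(\theta,t)$. The identity $(1-q)Q_\rho=qR_\mu$ becomes
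\begin{equation}
\label{eqConverse}
\gamma\,Q_\pi=\gamma'\,R_m,\qquad\gamma=(1-q)\,h(\theta),\quad\gamma'=q\,k(t).
\end{equation}
Both $\gamma$ and $\gamma'$ are finite functions of $(\theta,t)$, and $\gamma+\gamma'>0$.

By \eqref{eqBayes}, $Q_\pi$ and $R_m$ have the same projection $J$ onto $(\theta,t)$, and $J$ is $\sigma$-finite. Projecting \eqref{eqConverse} gives $\gamma J=\gamma'J$. Hence $\gamma=\gamma'>0$ outside a $J$-null set, and the preimage of that set is null for both $Q_\pi$ and $R_m$. Division in \eqref{eqConverse} gives $Q_\pi=R_m$, so $\pi$ is invariant.

\emph{Necessity in (i).} By (ii), a prior that gives the fiducial is invariant, and hence quasi-invariant.
\end{proof}

\section{Closing remarks}

In an isometric model, the existence of a fiducial posterior is a question about null sets only. Known quasi-invariance theorems, such as those of Cameron--Martin, Kakutani and Shavgulidze, therefore produce priors that give the fiducial. Known obstructions to quasi-invariance prove that no such prior exists. Theorems~\ref{TheoHilbert} and~\ref{TheoProd} are cases where the two sides meet in an explicit criterion.

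Three limitations should be noted. First, the priors $\pi_z$ are obtained by conditioning and are not given in closed form. This does not affect sampling, since the posterior is sampled by solving the fiducial equation. Second, a posterior is determined only for almost all $t$ under the marginal. In infinite dimensions the sampling laws are often mutually singular, so one prior need not determine it almost surely under every $P^\theta$. The fiducial is a version that is defined for all $t$. Third, for models that are not isometric, the criterion in Theorem~\ref{TheoGen}(ii) is exact but may be hard to check. In particular, the conjectures of \citet{TL15} on the gamma family are not decided here.

\begin{thebibliography}{99}

\bibitem[Arnold and Press(1989)]{AP89}
B.~C. Arnold and S.~J. Press. Compatible conditional distributions. \emph{J. Amer. Statist. Assoc.}, 84:152--156, 1989.

\bibitem[Berg and Christensen(1974)]{BC74}
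C.~Berg and J.~P.~R. Christensen. On the relation between amenability of locally compact groups and the norms of convolution operators. \emph{Math. Ann.}, 208:149--153, 1974.

\bibitem[Bioche and Druilhet(2016)]{BD16}
C.~Bioche and P.~Druilhet. Approximation of improper priors. \emph{Bernoulli}, 22:1709--1728, 2016.

\bibitem[Bogachev(1998)]{Bog98}
V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem[Bogachev(2010)]{Bog10}
V.~I. Bogachev. \emph{Differentiable Measures and the Malliavin Calculus}. American Mathematical Society, 2010.

\bibitem[Bronski(2003)]{Bronski03}
J.~C. Bronski. Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. \emph{J. Theoret. Probab.}, 16:87--100, 2003.

\bibitem[Csisz\'ar et~al.(1990)]{CKLMS90}
I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton, and G.~Simonyi. Entropy splitting for antiblocking corners and perfect graphs. \emph{Combinatorica}, 10:27--40, 1990.

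\bibitem[Dawid(2020)]{Dawid20}
A.~P. Dawid. Fiducial inference then and now. arXiv:2012.10689, 2020.

\bibitem[Dawid and Stone(1982)]{DS82}
A.~P. Dawid and M.~Stone. The functional-model basis of fiducial inference. \emph{Ann. Statist.}, 10:1054--1067, 1982.

\bibitem[Druilhet and Saint Loubert Bi\'e(2026)]{DSB26}
P.~Druilhet and E.~Saint Loubert Bi\'e. Inconsistency between frequentist and Bayesian inference, approximation of improper priors and permissible priors. arXiv:2610.26422, 2026.

\bibitem[Fisher(1930)]{Fisher30}
R.~A. Fisher. Inverse probability. \emph{Proc. Cambridge Philos. Soc.}, 26:528--535, 1930.

\bibitem[Fraser(1961)]{Fraser61}
D.~A.~S. Fraser. The fiducial method and invariance. \emph{Biometrika}, 48:261--280, 1961.

\bibitem[Glasner et~al.(2005)]{GTW05}
E.~Glasner, B.~Tsirelson, and B.~Weiss. The automorphism group of the Gaussian measure cannot act pointwise. \emph{Israel J. Math.}, 148:305--329, 2005.

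\bibitem[Kakutani(1948)]{Kakutani48}
S.~Kakutani. On equivalence of infinite product measures. \emph{Ann. of Math.}, 49:214--224, 1948.

\bibitem[Kechris(1995)]{Kechris95}
A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Kharazishvili(1984)]{Kh84}
A.~B. Kharazishvili. On invariant measures in the Hilbert space (in Russian). \emph{Bull. Acad. Sci. Georgian SSR}, 114(1), 1984.

\bibitem[Lindley(1958)]{Lindley58}
D.~V. Lindley. Fiducial distributions and Bayes' theorem. \emph{J. Roy. Statist. Soc. B}, 20:102--107, 1958.

\bibitem[Maharam(1964)]{Maharam64}
D.~Maharam. Incompressible transformations. \emph{Fund. Math.}, 56:35--50, 1964.

\bibitem[Namioka(1964)]{Namioka64}
I.~Namioka. F{\o}lner's conditions for amenable semi-groups. \emph{Math. Scand.}, 15:18--28, 1964.

\bibitem[Shavgulidze(2000)]{Shav00}
E.~T. Shavgulidze. Some properties of quasi-invariant measures on groups of diffeomorphisms of the circle. \emph{Russ. J. Math. Phys.}, 7:464--472, 2000.

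\bibitem[Skorohod(1974)]{Skorohod74}
A.~V. Skorohod. \emph{Integration in Hilbert Space}. Springer, 1974.

\bibitem[Stone(1970)]{Stone70}
M.~Stone. Necessary and sufficient condition for convergence in probability to invariant posterior distributions. \emph{Ann. Math. Statist.}, 41:1349--1353, 1970.

\bibitem[Taraldsen and Lindqvist(2013)]{TL13}
G.~Taraldsen and B.~H. Lindqvist. Fiducial theory and optimal inference. \emph{Ann. Statist.}, 41:323--341, 2013.

\bibitem[Taraldsen and Lindqvist(2015)]{TL15}
G.~Taraldsen and B.~H. Lindqvist. Fiducial and posterior sampling. \emph{Comm. Statist. Theory Methods}, 44:3754--3767, 2015. arXiv:2006.09975.

\bibitem[Weil(1940)]{Weil40}
A.~Weil. \emph{L'int\'egration dans les groupes topologiques et ses applications}. Hermann, 1940.

\bibitem[Yamasaki(1980)]{Yamasaki80}
Y.~Yamasaki. Translationally invariant measure on the infinite dimensional vector space. \emph{Publ. Res. Inst. Math. Sci.}, 16:693--720, 1980.

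\end{thebibliography}

\end{document}
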